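# When do the principal components capture the most signal? An Eckart–Young theorem for inference under spherical unimodal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading components of a data matrix give its best low-rank representation. Are they also the best components for the unobserved signal? We study this question in finite dimensions, for real signals of any rank and spectrum, when the noise density is a non-increasing function of the Frobenius norm.

For symmetric matrices, consider the eigenvalues of the signal compressed to an estimated subspace and to its complement. Among all rotation-equivariant rules, randomized or not, principal component analysis (PCA) makes the former stochastically largest and the latter stochastically smallest, jointly. Hence PCA is exactly minimax among all rules, over every rotation-invariant class of signals, for every loss that is monotone in these eigenvalues. For rectangular matrices, giving an equivariant low-rank estimator the leading singular vectors of the data makes its Frobenius error stochastically no larger. For Gaussian samples with any nonsingular covariance, the sample principal components are optimal in the same sense for the eigenvalues of the population prediction-error covariance.

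Principal angles behave differently. Take a positive semidefinite signal of rank $k$ in the symmetric Gaussian model or the spiked covariance model, with dimension and sample size at least $2k$. Then PCA is optimal for every monotone loss of the principal angles if and only if the $k$ signal strengths are equal. Otherwise a rule that sometimes selects middle components is strictly better for one such loss.

## 1. Introduction

Suppose that we observe

$$\widetilde X=S+X, \tag{1}$$

where $S$ is an unknown signal matrix and $X$ is noise. For the moment let both be real, symmetric and $n\times n$. We wish to select $k$ components, that is, an $n\times k$ matrix $U$ with orthonormal columns. If $U_\perp$ is an orthonormal basis of the complement, then $U^TSU$ is the part of the signal that we retain and $U_\perp^TSU_\perp$ is the part that we lose.

If $S$ were known, its leading $k$ eigenvectors would maximize every eigenvalue of the first matrix and minimize every eigenvalue of the second. For $S\succeq0$ they would therefore minimize $\|(I-UU^T)S^{1/2}\|$ in every unitarily invariant norm, as in the Eckart–Young–Mirsky theorem [9, 16]. No choice of criterion has to be made.

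PCA takes the leading eigenvectors of $\widetilde X$ instead. Nadakuditi [17] pointed out that the Eckart–Young–Mirsky theorem does not justify this, since it describes only how well those vectors fit $\widetilde X$. He showed that when the noise spectrum has gaps, middle components can carry more of a fixed-rank signal than the principal ones. His justification of PCA for Gaussian noise is asymptotic and is also restricted to fixed rank. This leaves a basic question:

> Is there an Eckart–Young theorem for the signal?

We show that there is one when the noise is spherical and unimodal. The deterministic inequalities become inequalities in the multivariate stochastic order, and they again hold for all the eigenvalues at once.

### 1.1. Motivation and summary of findings

Much of the optimality theory for PCA is of three kinds. The first concerns the population. Rao [20] and Okamoto and Kanazawa [19] showed that the true principal components are the best linear features for predicting a random vector. The second is asymptotic. It gives the limiting overlaps of fixed-rank signals [2, 3] and the best weights for the components [10, 18, 21]. The third gives minimax rates up to constants [5, 6, 24, 25].

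The closest exact results compare expectations of quantities that are linear in the estimated projection. Besson, Dobigeon and Tourneret [4] showed that, under a Bingham posterior, the leading eigenspace minimizes the expected squared Hilbert–Schmidt distance. Wahl [25] notes that PCA is minimax for that loss when the covariance has two distinct eigenvalues, and asks about exact optimality for other spectra. Li, Cohen and Puzis [15] order the expected risks of individual sample eigenvectors in a null-space problem.

We compare entire joint distributions, in the spirit of Hwang's stochastic domination [13]. Below, "optimal" means stochastically best among equivariant rules for every signal, and minimax among all rules for every monotone loss. Our findings are as follows.

- In the symmetric model with spherical unimodal noise, PCA is optimal jointly for the retained and the lost eigenvalues. There is no condition on the rank, gaps or strength of the signal (Theorem 5.1).
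- In the rectangular model with such noise, the leading singular vectors are optimal for the Frobenius error of a low-rank estimate, whatever its singular values (Theorem 5.2).
- For Gaussian samples, the sample principal components are optimal for the population criterion of Rao and Okamoto–Kanazawa (Theorem 5.3).
- For a rank-$k$ symmetric or covariance signal with equal positive strengths, PCA is optimal for all the principal angles. In particular it is exactly minimax for the operator-norm $\sin\Theta$ loss (Theorem 5.4(a)).
- With Gaussian noise, and dimension and sample size at least $2k$, joint optimality for the angles fails for every unequal set of strengths (Theorem 5.4(b)).
- For the heterogeneous Gaussian noise of [17], with Gaussian right factors, equal strengths and known parameters, a weighted PCA is optimal for the principal angles (Theorem 6.1).

The proof joins two classical constructions. One is continuous subspace iteration, or the Toda flow [7, 23]. The other is reflection in an eigenvector of a compressed matrix, the real form of the Gelfand–Tsetlin torus action [11]. They are linked by identity (5) below. Once that identity is available, we finish by pairing each point with its reflection, a device familiar from [8, 22].

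Section 2 derives the identity. Section 3 uses it to show that the principal components capture the most signal, and Section 4 shows how middle components can give smaller angles. Section 5 states and proves the main results. Section 6 treats heterogeneous noise and lists what remains open.

## 2. The captured signal and its evolution

### 2.1. Frames and profiles

All matrices are real. We write $\langle A,B\rangle=\operatorname{tr}A^TB$ and $\operatorname{sym}A=(A+A^T)/2$. The vector $\lambda(A)$ lists the eigenvalues of a symmetric matrix in non-increasing order. The first $j$ columns of $U$ form $U_j$. For a unit vector $a$, let $R_a=I-2aa^T$. We treat two settings together.

**Symmetric setting.** The group $O(n)$ acts on symmetric matrices by conjugation, and $1\le k<n$. A *frame* $F=U$ is an $n\times k$ matrix with orthonormal columns. The *profile* of $M$ in this frame is

$$C(M,F)=\big(\lambda(U_1^TMU_1),\ \dots,\ \lambda(U_k^TMU_k),\ -\lambda(U_\perp^TMU_\perp)\big). \tag{2}$$

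**Rectangular setting.** The group $O(n)\times O(m)$ acts on $n\times m$ matrices, with $1\le k\le\min(n,m)$ and $k<\max(n,m)$. A frame is a pair $F=(U,V)$ of $n\times k$ and $m\times k$ matrices with orthonormal columns, and

$$C(M,F)=\big(\lambda(\operatorname{sym}U_1^TMV_1),\ \dots,\ \lambda(\operatorname{sym}U_k^TMV_k)\big). \tag{3}$$

In both settings, larger coordinates mean that more of $M$ has been captured. A *principal frame* $\widetilde F$ of a matrix $Y$ consists of the first $k$ eigenvectors, or singular vector pairs, in an ordered decomposition of $Y$.

Let $\mathcal O$ be an orbit of the group, and let $dM$ be its invariant probability measure. In this section we assume that $\mathcal O$ is *simple*: its eigenvalues are distinct, or its singular values are distinct and positive.

Call $M\in\mathcal O$ *regular* for $F$ if each matrix in (2) or (3) has simple eigenvalues. For every $F$, almost every $M$ is regular. Indeed, by invariance we may take $F$ to be the coordinate frame. Write $M=g\cdot M_0$ with $M_0$ diagonal. The product of the discriminants is analytic in $g$. It is nonzero when $g$ consists of diagonal sign matrices, and these meet every component of the group.

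### 2.2. Reflections that preserve the profile

Fix $F$ and a coordinate $c$ of the profile. Up to sign, $c$ is an eigenvalue of one of the matrices in (2) or (3). Whenever that matrix has simple eigenvalues, let $z$ be a corresponding unit eigenvector and define

$$\tau_cM=\begin{cases}R_aMR_a,\quad a=U_jz,&\text{if }c=\lambda_i(U_j^TMU_j),\\ R_aMR_a,\quad a=U_\perp z,&\text{if }c=-\lambda_i(U_\perp^TMU_\perp),\\ R_aMR_b,\quad a=U_jz,\ b=V_jz,&\text{if }c=\lambda_i(\operatorname{sym}U_j^TMV_j).\end{cases}$$

The sign of $z$ is immaterial. Since $z$ depends on $M$, the map $\tau_c$ is in general nonlinear.

**Lemma 2.1.** *The map $\tau_c$ is an involution, defined almost everywhere on $\mathcal O$, that preserves $dM$. Moreover $C(\tau_cM,F)=C(M,F)$.*

*Proof.* Let $T$ be $U^TMU$ or $\operatorname{sym}U^TMV$. In the first and third cases, pad $z$ with zeros to length $k$. Then $\tau_c$ replaces $T$ by $R_zTR_z$.

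The leading $j\times j$ block of $T$ is unchanged, because $z$ is one of its eigenvectors. All smaller leading blocks are therefore unchanged too. Each larger leading block is conjugated by an orthogonal matrix. In the first case $U_\perp^TMU_\perp$ is also unchanged. In the second case both $T$ and $U_\perp^TMU_\perp$ are unchanged.

So the profile is preserved. The matrix that defines $z$ is preserved as well, which shows that $\tau_c$ is an involution.

For the measure, let $Q\in O(j)$ act through $U_jQU_j^T+I-U_jU_j^T$. In the rectangular setting let it act simultaneously on the right, through the same expression with $V_j$. In the second case use $O(n-k)$ and $U_\perp$ instead. This gives a compact subgroup $K$ that preserves the domain of $\tau_c$.

The element $Q$ sends $z$ to $Qz$. Hence $\tau_c(g\cdot M)=g\cdot\tau_cM$ for $g\in K$. Also $\tau_cM\in K\cdot M$, as we see by taking $Q=R_z$. For bounded measurable $f$, invariance of $dM$ and of Haar measure on $K$ now gives

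$$\int f(\tau_cM)\,dM=\iint f(g\cdot\tau_cM)\,dg\,dM=\iint f(g\cdot M)\,dg\,dM=\int f(M)\,dM.\qquad\square$$

### 2.3. The profile along subspace iteration

Fix a matrix $Y$ of the same type as $M$. In the symmetric setting, let $F(t)$ be the Gram–Schmidt orthonormalization of $e^{tY}U$.

In the rectangular setting, put

$$\mathbf Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\quad \mathbf M=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\quad \mathbf U=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix},\quad J=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix}. \tag{4}$$

Frames correspond exactly to matrices $\mathbf U$ with $\mathbf U^T\mathbf U=I$ and $\mathbf U^TJ\mathbf U=0$. Since $e^{t\mathbf Y}Je^{t\mathbf Y}=J$, the Gram–Schmidt orthonormalization of $e^{t\mathbf Y}\mathbf U$ again defines a frame $F(t)$. Note that $\mathbf U_j^T\mathbf M\mathbf U_j=\operatorname{sym}U_j^TMV_j$.

In both settings $F(t)$ is a smooth flow. The profile depends on the frame only through the column spaces of the $U_j$, or of the $\mathbf U_j$.

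**Lemma 2.2.** *Let $M$ be regular for $F(t)$, and define $\tau_c$ using the frame $F(t)$. Then every coordinate $c$ of the profile satisfies*

$$\frac{d}{dt}\,c\big(M,F(t)\big)=\frac12\big(\langle Y,M\rangle-\langle Y,\tau_cM\rangle\big). \tag{5}$$

*Proof.* By the flow property we may take $t=0$.

In the first case, $c=\lambda(t)$ is a simple eigenvalue of the pencil $U_j^Te^{tY}(M-\lambda I)e^{tY}U_j$. Differentiate the eigenvalue equation and multiply on the left by $z^T$. This gives

$$\dot\lambda=2\langle Ya,w\rangle,\qquad w=Ma-\lambda a. \tag{6}$$

Since $\lambda=a^TMa$, expanding the product gives $M-R_aMR_a=2(aw^T+wa^T)$. Thus $\langle Y,M-\tau_cM\rangle=4\langle Ya,w\rangle$, which is (5).

In the second case, the complement of the range of $e^{tY}U$ is the range of $e^{-tY}U_\perp$. This reverses the sign in (6), and the minus sign in (2) restores it.

In the third case, apply (6) to the matrices (4) and the unit vector $(a,b)/\sqrt2$. With $\lambda=a^TMb$ we get

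$$\dot\lambda=\langle Yb,\,Mb-\lambda a\rangle+\langle Y^Ta,\,M^Ta-\lambda b\rangle.$$

On the other hand,

$$M-R_aMR_b=2(Mb-\lambda a)b^T+2a(M^Ta-\lambda b)^T.$$

Taking the inner product with $Y$ gives (5). $\square$

## 3. When the principal components capture the most signal

In each of our models the likelihood of $M$ increases with $\langle Y,M\rangle$. The candidates $M$ and $\tau_cM$ have the same profile. By (5), subspace iteration raises the coordinate $c$ for the more likely of the two, and lowers it at the same rate for the less likely. We now turn this into a global inequality.

A function on $\mathbb R^d$ is called non-decreasing if it is so in each coordinate.

**Proposition 3.1.** *In either setting, let $\mathcal O$ be any orbit and let $\widetilde F$ be a principal frame of any matrix $Y$. Let $\psi:\mathbb R\to[0,\infty]$ be non-decreasing, and let $\varphi\ge0$ be Borel and non-decreasing. Then*

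$$\Phi(F)=\int_{\mathcal O}\varphi\big(C(M,F)\big)\,\psi\big(\langle Y,M\rangle\big)\,dM$$

*satisfies $\Phi(F)\le\Phi(\widetilde F)$ for every frame $F$.*

*Proof.* Suppose first that $\mathcal O$ and the orbit of $Y$ are simple, that $\psi$ is bounded and continuous, and that $\varphi$ is smooth.

*Step 1: $\Phi$ is non-decreasing along the flow.* The function $t\mapsto\varphi(C(M,F(t)))$ is locally Lipschitz, uniformly in $M$. At each $t$ it is differentiable for almost every $M$. Dominated convergence and (5) give

$$\frac d{dt}\Phi(F(t))=\frac12\sum_c\int(\partial_c\varphi)(C)\,\langle Y,M-\tau_cM\rangle\,\psi(\langle Y,M\rangle)\,dM,$$

where $C=C(M,F(t))$. In the term indexed by $c$, substitute $\tau_cM$ for $M$ and average the two expressions. By Lemma 2.1,

$$\frac d{dt}\Phi(F(t))=\frac14\sum_c\int(\partial_c\varphi)(C)\,\big[\langle Y,M\rangle-\langle Y,\tau_cM\rangle\big]\big[\psi(\langle Y,M\rangle)-\psi(\langle Y,\tau_cM\rangle)\big]\,dM.$$

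Every integrand is nonnegative.

*Step 2: a dense set of frames flows to the principal frame.* In the symmetric setting, let $y=\lambda(Y)$ and suppose that $\det(\widetilde U_j^TU_j)\ne0$ for all $j\le k$. As $t\to\infty$,

$$e^{tY}U_j(\widetilde U_j^TU_j)^{-1}\operatorname{diag}(e^{-ty_1},\dots,e^{-ty_j})\longrightarrow\widetilde U_j .$$

The column spaces therefore converge, and $\Phi(F(t))\to\Phi(\widetilde F)$. The same argument applies to $\mathbf Y$ and $\mathbf U$ in the rectangular setting.

The product of these determinants is analytic in $F$. It is nonzero at the frames $\widetilde UD$, respectively $(\widetilde UD,\widetilde VD)$, where $D$ is a diagonal sign matrix. These frames meet every component of the space of frames. In the rectangular setting this uses $k<\max(n,m)$, which makes one of the two factors connected.

The determinant condition thus holds on a dense set. Step 1 and continuity give $\Phi(F)\le\Phi(\widetilde F)$ for all $F$.

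*Step 3: removing the extra assumptions.* Both sides are continuous in the spectrum of $\mathcal O$, and in the spectrum of $Y$ when its ordered eigenvectors or singular vectors are held fixed. So simplicity can be dropped.

Mollification extends the inequality to bounded continuous non-decreasing $\varphi$. The two sides are integrals of $\varphi$ against finite measures of equal mass, and such test functions determine the stochastic order [14]. The inequality therefore holds for all bounded Borel non-decreasing $\varphi$.

A bounded non-decreasing $\psi$ is a pointwise limit of uniformly bounded continuous non-decreasing functions. To obtain them, interpolate linearly on finite sets that exhaust the rationals and the jump points. Finally, monotone convergence removes the boundedness of $\varphi$ and $\psi$. $\square$

A *rule* is a measurable frame $\widehat F(x,\omega)$, where $x$ is the data and $\omega$ is an independent random seed.

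**Corollary 3.2.** *Suppose that, for $M\in\mathcal O$, the data have density*

$$p_M(x)=\psi_x\big(\langle Y(x),M\rangle\big) \tag{7}$$

*with each $\psi_x$ non-decreasing. Let $\widetilde F$ be a measurable principal frame of $Y(x)$. For every rule $\widehat F$ and every non-decreasing Borel $\varphi\ge0$,*

$$\int_{\mathcal O}\mathbb E_M\,\varphi\big(C(M,\widehat F)\big)\,dM\le\int_{\mathcal O}\mathbb E_M\,\varphi\big(C(M,\widetilde F)\big)\,dM. \tag{8}$$

*The function $\varphi$ may also depend measurably on $(x,\omega)$.*

*Proof.* Integrate over $M$ first, and apply Proposition 3.1 for each $(x,\omega)$. $\square$

## 4. When middle components give smaller angles

The profile weights each signal direction by its strength, whereas principal angles do not. This difference matters.

For two $k$-dimensional subspaces $\mathcal P$ and $\mathcal V$, let $\Theta_1\le\dots\le\Theta_k$ be their principal angles. By the Courant–Fischer theorem,

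$$\sin\Theta_q(\mathcal P,\mathcal V)=\min_{\substack{\mathcal L\subset\mathcal P\\ \dim\mathcal L=q}}\ \max_{\substack{x\in\mathcal L\\ |x|=1}}\operatorname{dist}(x,\mathcal V). \tag{9}$$

### 4.1. Unequal signal strengths

Let $n\ge2k$, and let $s_1\ge\dots\ge s_k>0$ with $s_1>s_k$. Let $\mathcal O$ consist of the matrices $M=\sum_{i\le k}s_iu_iu_i^T$ with orthonormal $u_i$. Let $q$ be the largest index with $s_q>s_k$, and put $r=k-q$. We compare the index sets

$$I_0=\{1,\dots,k\},\qquad I_1=\{1,\dots,q\}\cup\{k+1,\dots,k+r\}.$$

The second set replaces the last $r$ principal components by the next $r$ components. With $\mathcal E_I=\operatorname{span}(e_i:i\in I)$, define

$$f_I(y)=\int_{\mathcal O}\mathbf 1\{\sin\Theta_q(\operatorname{range}M,\mathcal E_I)>\eta\}\;e^{\langle\operatorname{diag}y,\,M\rangle}\,dM .$$

**Proposition 4.1.** *There are $\eta\in(0,1)$ and a non-increasing vector $y^\star\ge0$, with fewer than $2k$ nonzero entries, such that $f_{I_1}(y^\star)<f_{I_0}(y^\star)$.*

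*Proof.* Let $\Pi_j$ be the projection on the first $j$ coordinates, and put $\Pi'=I-\Pi_{k+r}$. Choose $\varepsilon>0$ so small that

$$\kappa:=s_k+\varepsilon(2s_q+rs_k)<s_q .$$

Define $y$ by $\operatorname{diag}y=\varepsilon\Pi_q+\varepsilon\Pi_k-\Pi'$, and set $H(M)=\sum_{i\le k}y_is_i-\langle\operatorname{diag}y,M\rangle$. Then

$$H(M)=\varepsilon\Big(\sum_{i\le q}s_i-\operatorname{tr}\Pi_qM\Big)+\varepsilon\operatorname{tr}\big((I-\Pi_k)M\big)+\operatorname{tr}\Pi'M. \tag{10}$$

All three terms are nonnegative. We compare the values of $H$ at which the two choices can fail.

*The choice $I_1$.* Let $P$ project on the range of $M$, and let $P_q$ project on $\operatorname{span}(u_1,\dots,u_q)$. Ky Fan's maximum principle, applied to $M-(s_q-s_k)P_q$, gives

$$\sum_{i\le q}s_i-\operatorname{tr}\Pi_qM\ge(s_q-s_k)(q-\operatorname{tr}\Pi_qP_q)\ge(s_q-s_k)\|P_q-\Pi_q\|_{\rm op}^2 .$$

We also have $M\succeq s_kP$ and $M\succeq s_qP_q$. So (10) yields

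$$\|P_q-\Pi_q\|_{\rm op}+\|(I-\Pi_k)P\|_{\rm op}\le B\sqrt H,\qquad \|\Pi'P_q\|_{\rm op}\le\sqrt{H/s_q},\qquad\|\Pi'P\|_{\rm op}\le\sqrt{H/s_k},$$

where $B$ depends only on $s$ and $\varepsilon$.

The vectors in the range of $M$ whose coordinates $q+1,\dots,k$ vanish form a space of dimension at least $q$. Let $x$ be a unit vector in that space. Then $(I-\Pi_q)x=(I-\Pi_k)x$, so $|(I-P_q)x|\le B\sqrt H$. Moreover $\operatorname{dist}(x,\mathcal E_{I_1})=|\Pi'x|$.

Split $x$ as $P_qx+(I-P_q)x$, noting that both parts lie in the range of $M$. By (9),

$$\sin\Theta_q(\operatorname{range}M,\mathcal E_{I_1})\le\sqrt{H/s_q}+BH/\sqrt{s_k}.$$

Fix $\kappa<\kappa_1<\kappa_2<s_q$. For sufficiently small $\eta\in(0,1)$ it follows that

$$\sin\Theta_q(\operatorname{range}M,\mathcal E_{I_1})>\eta\quad\Longrightarrow\quad H(M)>\kappa_2\eta^2. \tag{11}$$

*The choice $I_0$.* Take $u_i=e_i$ for $i<q$, and

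$$u_i=\sqrt{1-\zeta^2}\,e_i+\zeta e_{i+r+1}\qquad(q\le i\le k).$$

The indices $i+r+1$ run from $k+1$ to $k+r+1\le n$. For this $M$ we have $\sin\Theta_q(\operatorname{range}M,\mathcal E_{I_0})=\zeta$, and

$$H(M)=\zeta^2\sum_{i=q}^ks_i(y_i-y_{i+r+1})=\kappa\zeta^2.$$

Take $\zeta$ slightly larger than $\eta$. We see that the open set

$$\{M:\ \sin\Theta_q(\operatorname{range}M,\mathcal E_{I_0})>\eta,\ H(M)<\kappa_1\eta^2\}$$

is nonempty. Let $p>0$ be its measure. With (11), we obtain for every $L>0$

$$\frac{f_{I_1}(Ly)}{f_{I_0}(Ly)}\le p^{-1}e^{-L(\kappa_2-\kappa_1)\eta^2}.$$

Choose $L$ so that the right side is less than one. Adding a constant to all entries of $Ly$ leaves the ratio unchanged, since $\operatorname{tr}M$ is fixed. So $y^\star=L(y+\mathbf 1)$, which has $k+r<2k$ nonzero entries, has the required properties. $\square$

### 4.2. An example with typical data

The vector $y^\star$ may be an unlikely data spectrum, so the resulting gain in risk can be small. For other population spectra the gain is of order one.

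Take $m$ samples from $N(0,\operatorname{diag}(\rho^3,\rho^2,\rho,1))$ with $\rho>1$, and let $\widetilde u_j$ be the sample eigenvectors. Put $w_{ji}=\langle\widetilde u_j,e_i\rangle$, with signs chosen so that $w_{jj}\ge0$. By Anderson's theorem [1], $w_{jj}\to1$, and the variables $\sqrt m\,w_{ji}$ with $i<j$ converge jointly to independent centered Gaussians. Their variances are $\rho^{i-j}/(1-\rho^{i-j})^2$.

For $|I|=2$, the sines of the angles between $\operatorname{span}(e_1,e_2)$ and $\operatorname{span}(\widetilde u_j:j\in I)$ are the singular values of $(w_{ji})_{j\notin I,\,i\le2}$. The smaller one is the absolute determinant divided by the larger one. Letting $m\to\infty$ and then $\rho\to\infty$ gives

$$\sqrt{m\rho^3}\,\sin\Theta_1\ \Longrightarrow\ \begin{cases}|g_1-g_2g_3/g_4|,&I=\{1,2\},\\ |g_1|,&I=\{1,3\},\end{cases}$$

with independent standard Gaussians $g_i$. The second limit is strictly stochastically smaller. Here components 1 and 3 are better than components 1 and 2 for the smallest angle.

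## 5. Main results

We call the noise $X$ *spherical unimodal* if it has a Lebesgue density $g(\|X\|_F)$, on the symmetric or the rectangular matrices, with $g$ non-increasing. Examples are the Gaussian orthogonal ensemble, i.i.d. Gaussian matrices, and their scale mixtures.

A rule is *equivariant* if rotating the data rotates its output, in distribution and up to the signs of its columns (of its column pairs, in the rectangular setting). Any selection of components based on the data spectrum is equivariant, and so is subspace iteration from a Gaussian start. A rule that returns a subspace is given a uniformly random orthonormal basis.

For random vectors, $\xi\le_{\rm st}\xi'$ means that $\mathbb E\ell(\xi)\le\mathbb E\ell(\xi')$ for every non-decreasing Borel $\ell\ge0$.

**Definition.** A rule $\widetilde F$ is *optimal for an error vector* $e(S,F)$ if both of the following hold.

1. For every signal $S$ under consideration and every equivariant rule $\widehat F$, we have $e(S,\widetilde F)\le_{\rm st}e(S,\widehat F)$.
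2. For every rule $\widehat F$, equivariant or not, every orbit $\mathcal O$ of such signals and every non-decreasing Borel $\ell\ge0$,
$$\sup_{S\in\mathcal O}\mathbb E_S\,\ell\big(e(S,\widetilde F)\big)\le\sup_{S\in\mathcal O}\mathbb E_S\,\ell\big(e(S,\widehat F)\big).$$

Property 2 gives exact minimaxity over every rotation-invariant class of signals. The competing rules may know the noise law and the signal spectrum.

### 5.1. Eigenvalues and eigenvectors

**Theorem 5.1 (Optimality of the leading eigenvectors).** *Let $\widetilde X=S+X$, where $S$ is any symmetric $n\times n$ matrix and $X$ is spherical unimodal. Let $1\le k<n$. Then the leading $k$ eigenvectors of $\widetilde X$ are optimal for the error vector*

$$\big(-\lambda(U_1^TSU_1),\ \dots,\ -\lambda(U_k^TSU_k),\ \lambda(U_\perp^TSU_\perp)\big).$$

*In particular, for $S\succeq0$ they are optimal for $\|(I-UU^T)S^{1/2}\|$, in every unitarily invariant norm.*

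*Proof.* The norm $\|S\|_F$ is constant on an orbit. So the density

$$g\Big(\big(\|\widetilde X\|_F^2+\|S\|_F^2-2\langle\widetilde X,S\rangle\big)_+^{1/2}\Big)$$

has the form (7), with $Y=\widetilde X$ and $M=S$.

The error vector is $-C(S,F)$. For bounded $\ell$, apply (8) to $\varphi(C)=\sup\ell-\ell(-C)$. It shows that the principal frame has the smallest risk on average over the orbit. Monotone convergence extends this to unbounded $\ell$.

The risk of an equivariant rule is constant on the orbit. The principal frame is equivariant, because $\widetilde X$ has simple spectrum almost surely. This proves property 1. Property 2 follows because a supremum is at least an average.

For the last claim, the squared singular values of $(I-UU^T)S^{1/2}$ are $\lambda(U_\perp^TSU_\perp)$ together with zeros. Every unitarily invariant norm is non-decreasing in the singular values. $\square$

### 5.2. Singular values and singular vectors

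Let $\widetilde u_i,\widetilde v_i$ be the ordered singular vectors of $\widetilde X$. For an estimator $\widehat S$ of rank at most $k$, with singular values $d_1\ge\dots\ge d_k\ge0$, define

$$\widehat S^{\sharp}=\sum_{i=1}^kd_i\,\widetilde u_i\widetilde v_i^T .$$

**Theorem 5.2 (Eckart–Young theorem for the signal).** *Let $\widetilde X=S+X$, where $S$ is any $n\times m$ matrix and $X$ is spherical unimodal. Let $1\le k\le\min(n,m)$ and $k<\max(n,m)$.*

*(a) The leading $k$ singular vector pairs are optimal for $-C(S,F)$, with $C$ given by (3).*

*(b) For every possibly randomized estimator $\widehat S$ of rank at most $k$ that is equivariant in distribution,*

$$\|\widehat S^\sharp-S\|_F\ \le_{\rm st}\ \|\widehat S-S\|_F .$$

*Without equivariance, the same holds when $S$ is drawn uniformly from any orbit.*

*Proof.* Part (a) is proved exactly as Theorem 5.1.

For (b), write $\widehat S=U\operatorname{diag}(d)V^T$ and put $d_{k+1}=0$. Then

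$$\|\widehat S-S\|_F^2=\|S\|_F^2+\sum_{i=1}^kd_i^2-2\sum_{j=1}^k(d_j-d_{j+1})\operatorname{tr}(U_j^TSV_j).$$

Each trace is a sum of coordinates of the profile. So, on a fixed orbit and for fixed $d$, the indicator of $\{\|\widehat S-S\|_F\le t\}$ is a non-decreasing function of the profile. Replacing $(U,V)$ by the principal frame turns $\widehat S$ into $\widehat S^\sharp$.

Corollary 3.2 allows $\varphi$ to depend on the data and the seed, and hence on $d$. It gives the claim for uniformly drawn $S$. If $\widehat S$ is equivariant, so is $\widehat S^\sharp$, and both error distributions are constant on the orbit. $\square$

### 5.3. Sample covariance matrices

Let the $m$ columns of $\widetilde X$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^n$. Rotations act on the left, and $\Sigma$ plays the role of the signal. For a new observation $x$, the best prediction of $x$ from the features $U^Tx$ has error covariance

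$$\mathcal R(\Sigma,U)=\Sigma-\Sigma U(U^T\Sigma U)^{-1}U^T\Sigma .$$

The leading eigenvectors of $\Sigma$ minimize all its eigenvalues [19].

**Theorem 5.3 (Optimality of sample principal components).** *Let $\Sigma$ be any positive definite matrix, and let $1\le k\le\min(n-1,m)$. The leading $k$ eigenvectors of $\widetilde X\widetilde X^T$ are optimal for $-C(-\Sigma^{-1},U)$. In particular they are optimal for the vector $\lambda(\mathcal R(\Sigma,U))$, for every unitarily invariant norm of $\mathcal R(\Sigma,U)$, and for $-\det(U^T\Sigma U)$.*

*Proof.* On an orbit the density is a constant multiple of $\exp\langle Y,M\rangle$, with $Y=\frac12\widetilde X\widetilde X^T$ and $M=-\Sigma^{-1}$. This has the form (7). The leading $k$ eigenvalues of $Y$ are almost surely simple, so the proof of Theorem 5.1 gives the first claim.

The Schur complement identities

$$\mathcal R(\Sigma,U)=U_\perp(U_\perp^T\Sigma^{-1}U_\perp)^{-1}U_\perp^T,\qquad\det(U^T\Sigma U)=\det\Sigma\cdot\det(U_\perp^T\Sigma^{-1}U_\perp)$$

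show that the remaining errors are non-increasing functions of the last block of (2). $\square$

### 5.4. Principal angles

Let $S=\sum_{i\le k}\theta_iu_iu_i^T$, with orthonormal $u_i$ and fixed strengths $\theta_1\ge\dots\ge\theta_k>0$. Consider either the model of Theorem 5.1, or the model of Theorem 5.3 with $\Sigma=I+S$. Let $\Theta=(\Theta_1,\dots,\Theta_k)$ be the principal angles between the ranges of $S$ and $U$.

**Theorem 5.4 (Dichotomy for the principal angles).**

*(a) If $\theta_1=\theta_k$, then PCA is optimal for $\Theta$. In particular it is exactly minimax for every unitarily invariant norm of $\sin\Theta$, including the operator norm, and for the geodesic distance.*

*(b) Suppose that $\theta_1>\theta_k$ and $n\ge2k$. In the first model suppose that the noise is Gaussian, and in the second that $m\ge2k$. Then there are $q<k$, $\eta\in(0,1)$ and an equivariant rule such that, for every $S$ with these strengths,*

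$$\mathbb P_S\big(\sin\Theta_q>\eta\big)$$

*is strictly smaller for this rule than for PCA. The rule selects $k$ eigenvectors of the data on the basis of its eigenvalues. For this loss and this class of signals, PCA is neither minimax nor admissible.*

*Proof.* (a) Let $P$ project on the range of $S$. Both $S$ and $-\Sigma^{-1}$ have the form $\alpha I+\beta P$ with $\beta>0$. The $k$-th block of the profile is then $(\alpha+\beta\cos^2\Theta_i)_{i\le k}$. Apply Theorem 5.1 or Theorem 5.3.

(b) In both models the density on the orbit is $h(x)\exp\langle Y(x),M\rangle$ with $h>0$.

- For noise density proportional to $\exp(-\|X\|_F^2/2\sigma^2)$, take $Y=\widetilde X/\sigma^2$ and $M=S$.
- For the covariance model, take $Y=\frac12\widetilde X\widetilde X^T$ and $M=I-\Sigma^{-1}$. The nonzero eigenvalues of $M$ are $\theta_i/(1+\theta_i)$.

In each case $M$ has the same range as $S$, and Proposition 4.1 applies.

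Let $\mathcal N$ be the set of data $x$ for which $f_{I_1}(\lambda(Y(x)))<f_{I_0}(\lambda(Y(x)))$. It is open. It is nonempty, because $y^\star$ is nonnegative with fewer than $2k$ nonzero entries and is therefore a possible spectrum of $Y$.

Use the eigenvectors indexed by $I_1$ on $\mathcal N$, and those indexed by $I_0$ elsewhere. The eigenvalues involved are almost surely simple, so this rule is equivariant. Averaged over the orbit, its failure probability is below that of PCA by

$$\int_{\mathcal N}h(x)\,(f_{I_0}-f_{I_1})\big(\lambda(Y(x))\big)\,dx>0 .$$

Both failure probabilities are constant on the orbit, which completes the proof. $\square$

## 6. Heterogeneous noise models

The examples of informative middle components in [17] use Gaussian noise whose columns have different variances. Such noise is not spherical. But Corollary 3.2 needs only a likelihood of the form (7), and this form can survive with a different matrix $Y$.

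Consider

$$\widetilde X=\sqrt\theta\,U_0Z+G\Delta^{1/2}. \tag{12}$$

Here $U_0$ is an unknown $n\times k$ matrix with orthonormal columns. The matrices $Z$ and $G$ are independent, of sizes $k\times m$ and $n\times m$, with i.i.d. standard Gaussian entries. The strength $\theta>0$ and the positive definite temporal covariance $\Delta$ are known. Rotations act on the left.

**Theorem 6.1 (Optimality of weighted principal components).** *In model (12), with $1\le k\le\min(n-1,m)$, the leading $k$ eigenvectors of*

$$Y=\widetilde X\,\Delta^{-1}(\Delta+\theta I)^{-1}\widetilde X^T$$

*are optimal for the vector of principal angles to the range of $U_0$.*

*Proof.* Let $P=U_0U_0^T$. In a basis adapted to $P$, the rows of $\widetilde X$ are independent. The first $k$ have covariance $\Delta+\theta I$, and the others have covariance $\Delta$. Since $\Delta^{-1}-(\Delta+\theta I)^{-1}=\theta\Delta^{-1}(\Delta+\theta I)^{-1}$, the density is proportional to

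$$\exp\Big(-\tfrac12\operatorname{tr}\widetilde X\Delta^{-1}\widetilde X^T+\tfrac\theta2\langle Y,P\rangle\Big),$$

with a constant that does not depend on $P$. This has the form (7). Now argue as in Theorems 5.1 and 5.4(a). $\square$

For diagonal $\Delta$, Hong, Yang, Fessler and Balzano [12] found these weights to be asymptotically best among weighted forms of PCA. Theorem 6.1 shows that, for equal strengths, they are best among all rules at every sample size $m\ge k$. In particular, no equivariant selection of principal and middle components of the unweighted data can improve on them.

Several questions are not settled here. Theorem 5.2(b) concerns the Frobenius norm, and we have not proved its analogue for other unitarily invariant norms of $\widehat S-S$. Theorem 5.3 concerns prediction from the features $U^Tx$, not the orthogonal projection error $x-UU^Tx$. Finally, the counterexample in Theorem 5.4(b) always involves an angle other than the largest. We do not know whether PCA remains optimal for the largest principal angle when the signal strengths differ.
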